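# Optimal Incremental Linogram Sampling for Reconstruction with Nonnegative Density Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Golden Angle Linogram Fourier Domain (GALFD) can be enlarged one ray at a time, and images are obtained from it by a density-compensated adjoint transform. We determine how far its ray count can be reduced by any other ordering of rays. We consider $n\times n$ images, rays confined to $[-\pi,\pi]^2$, arbitrary nonnegative weights, and $\ell^1\to\ell^\infty$ reconstruction error $e^{-L}$, where $L=L(n)$ is nondecreasing, $L/\ln n\to\infty$ and $L/n\to0$. We construct an ordering whose first $2n/\ln2+O(\sqrt{nL})$ rays suffice for every large $n$, with $O(nL)$ equally spaced samples per ray. We prove that every ordering needs $2n/\ln2+c\sqrt{nL}$ rays for infinitely many $n$, however the rays are sampled. Thus the leading constant and the order of the second term are both optimal. In the same setting the golden angle ordering needs at least $(2\pi-o(1))n$ rays, more than twice the optimum.

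## 1. Introduction

Throughout, $\imath:=\sqrt{-1}$ and $\boldsymbol x$ is a complex image with $n$ rows and $n$ columns. Its Discrete-Time Fourier Transform (DTFT) is
$$\mathcal D[\boldsymbol x](\xi,\upsilon):=\sum_{i=0}^{n-1}\sum_{j=0}^{n-1}x_{i,j}e^{-\imath(j\xi+i\upsilon)}.$$
For a finite domain $\mathfrak D\subset[-\pi,\pi]^2$, the operator $\mathrm D_{\mathfrak D}$ returns the values of the DTFT on $\mathfrak D$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

A Linogram Fourier Domain (LFD) [2] can be refined only by multiplying its size by an integer. To avoid this, Helou, Zibetti, Axel, Block, Regatte and Herman [1] introduced the GALFD, which grows by single rays and so forms what they call a fine-grained inclusion chain. They reconstruct magnetic resonance images by applying a nonnegative diagonal matrix $\mathrm C$, the Density Compensation Function (DCF), followed by $\mathrm D_{\mathfrak D}^*$. We ask how many rays of a chain must be acquired before some DCF achieves
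$$\|\mathrm D_{\mathfrak D}^*\mathrm C\,\mathrm D_{\mathfrak D}\boldsymbol x-\boldsymbol x\|_\infty\le e^{-L}\|\boldsymbol x\|_1\qquad\text{for all }\boldsymbol x.\tag{1}$$
One ordering of the rays has to serve every $n$, but the DCF may be chosen after the acquisition stops.

Let $L=L(n)$ be nondecreasing, with $L/\ln n\to\infty$ and $L/n\to0$. Our results are the following:

- An explicit ordering, which depends on the function $L$, achieves (1) with $2n/\ln2+C\sqrt{nL}$ rays for all large $n$. It uses $O(nL)$ linogram samples per ray (Theorem 1). Here $2/\ln2\approx2.885$.
- Every ordering needs $2n/\ln2+c\sqrt{nL}$ rays for infinitely many $n$, for any radial sampling and any nonnegative DCF (Theorem 2 and Corollary 1).
- The golden angle ordering needs at least $(2\pi-o(1))n$ rays, again for any radial sampling and any nonnegative DCF (Theorem 3). This is $\pi\ln2\approx2.18$ times the optimum.

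Golden angle orderings are widely used in magnetic resonance imaging [3], and rational variants are studied in [4]. For a fixed domain, Kircheis and Potts [5] compute weights, not necessarily nonnegative, that turn the adjoint into an exact inverse. Nearly isometric weights for oversampled linograms appear in [6]. For nested quadrature, Hickernell, Kritzer, Kuo and Nuyens [7] showed that unequal weights can retain high-order convergence at every sample size. Owen [8], extending an argument of Sobol', showed that equal weights cannot.

The closest earlier result is due to de Bruijn and Erdős [9]. For any sequence on a circle of length one, the largest gap left by the first $N$ points is at least $(1-o(1))/(N\ln2)$ for infinitely many $N$. The sequence $\log_2(2k-1)\bmod1$ attains this constant. It is also known that positive quadrature forbids large gaps; see Kunis [10] and the work of Reimer and Yudin cited there. The leading term of our lower bound combines these two ideas, and our construction starts from the sequence of [9].

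Small gaps alone do not guarantee accurate quadrature. To our knowledge, it is new that the constant of [9] can be attained with high accuracy. The second term and the bound for the golden angle also appear to be new.

### 1.1. Linogram Rays and Their Orderings

We label directions by $u\in\mathbb R/\mathbb Z$ through
$$\gamma(u):=\begin{cases}(4u-1,\,1),&0\le u\le1/2,\\(1,\,3-4u),&1/2\le u\le1.\end{cases}$$
The *ray* $u$ is the segment $\{r\gamma(u):|r|\le\pi\}$. The labels $0$ and $1$ give the same diagonal, and $1/2$ gives the other diagonal. The rays of an LFD have equally spaced labels. For even $M$, the *linogram samples* of a ray are the points with
$$r\in\{\pm\pi/M,\pm3\pi/M,\dots,\pm(M-1)\pi/M\},\tag{2}$$
which is the default choice in [1]. An *ordering* is a sequence $\boldsymbol u=(u_1,u_2,\dots)$ of labels.

### 1.2. The Ray Count

A nonnegative measure $\mu$ on $[-\pi,\pi]^2$ is *$(n,L)$-accurate* if, for all integers $|j|,|k|<n$,
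$$\left|\int e^{\imath(j\xi+k\upsilon)}\,\mathrm d\mu-\mathbf 1_{\{j=k=0\}}\right|\le e^{-L}.\tag{3}$$
When $\mu$ consists of the weights of a DCF, these integrals are the entries of $\mathrm D_{\mathfrak D}^*\mathrm C\,\mathrm D_{\mathfrak D}$. Hence (3) is equivalent to (1).

The *ray count* $N_{\boldsymbol u}(n,L)$ is the least $N$ such that the rays $u_1,\dots,u_N$ carry an $(n,L)$-accurate measure. It is infinite if there is no such $N$, and it is nondecreasing in $n$ and $L$.

Some restriction on the weights is needed for the question to make sense. On a ray of irrational slope the exponentials in (3) are linearly independent, so with unrestricted complex weights one ray would suffice.

Section 2 develops three tools. Section 3 constructs the ordering, Section 4 proves the lower bounds, and Section 5 concludes. The appendix treats the radial weights, which use standard arguments.

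## 2. Mathematical Foundations

We write $b:=\ln2$. In linogram coordinates, the mean of a function over the square is
$$\frac1{4\pi^2}\int_{[-\pi,\pi]^2}f=\frac1{\pi^2}\int_0^1\!\!\int_{-\pi}^{\pi}f(r\gamma(u))\,|r|\,\mathrm dr\,\mathrm du.\tag{4}$$
For fixed $r$, and on either half of the range of $u$, an exponential from (3) is a unimodular multiple of $e^{2\pi\imath\lambda u}$ with real $|\lambda|\le2n$.

Our first tool integrates these functions locally from logarithmic nodes. It follows the usual analysis of the trapezoidal rule after a change of variables [11]. Let $g$ be the centered Gaussian density of variance $1/\tilde n$. Let $g_\delta$ be its restriction to $[-\delta,\delta]$, rescaled to have integral one.

**Lemma 1.** *Let $n$ be large, $n\le\tilde n\le2n$ and $\tilde n^{-1/2}\le\delta\le1/10$. If $2n(1+\delta)\le b2^{v_0}\le5n$ and $|\lambda|\le2n$, then*
$$\left|\sum_{k\ge1}\frac{g_\delta(\log_2k-v_0)}{bk}e^{2\pi\imath\lambda\log_2k}-\int g_\delta(v-v_0)e^{2\pi\imath\lambda v}\,\mathrm dv\right|\le Ce^{-c\delta^2n}.$$

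*Proof.* First use $g$ in place of $g_\delta$. The summand, regarded as a function of real $k>0$ and extended by zero, is a Schwartz function. By Poisson summation, the difference to be estimated is
$$\sum_{m\ne0}\int g(v-v_0)e^{2\pi\imath(\lambda v-m2^v)}\,\mathrm dv.$$
Put $y:=\delta/400$ and $q:=2\pi2^{v_0}\sin(by)$. Then
$$1\le4\pi ny(1+\delta/2)\le q\le10\pi ny.$$
Move the $m$th contour to $\operatorname{Im}v=-y\operatorname{sgn}m$ and sum the resulting geometric series. This bounds the difference by
$$2e^{ny^2+4\pi ny}\int\frac{g(v)}{e^{q2^v}-1}\,\mathrm dv.$$
Since $1/(e^s-1)\le(1+1/s)e^{-s}$ for $s>0$, and $2^v\ge1+bv$, the integral is at most
$$\int g(v)(1+e^{-bv})e^{-q-qbv}\,\mathrm dv\le2e^{-q+q^2/n}.$$
The difference is therefore at most $4\exp(-2\pi ny\delta+1001ny^2)\le4e^{-c\delta^2n}$.

It remains to truncate. For $|v|>\delta$ we have $g(v)\le e^{-\tilde n\delta^2/4}\sqrt{\tilde n}\,e^{-\tilde nv^2/4}$. The function $t\mapsto\sqrt{\tilde n}\,e^{-\tilde n(\log_2t-v_0)^2/4}/t$ is unimodal, with bounded maximum and bounded integral, so its sum over the positive integers is bounded. Thus truncation and rescaling change both the sum and the integral by at most $Ce^{-c\delta^2n}$. ∎

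The second tool goes in the opposite direction. It extracts a one-dimensional quadrature rule from any accurate measure, even one that is not a product of radial and angular weights.

Let $PW_\Omega$ be the space of functions $\int_{-\Omega}^{\Omega}G(\lambda)e^{2\pi\imath\lambda u}\mathrm d\lambda$ with $G\in L^2$. By the Paley–Wiener theorem, these are the entire functions of exponential type at most $2\pi\Omega$ that are square integrable on $\mathbb R$.

For a positive integer $p$, let $B_w$ be the $p$-fold convolution of the uniform probability density on $[-w/p,w/p]$. It is supported in $[-w,w]$, and
$$\left|\int B_w(u)e^{-\imath su}\,\mathrm du\right|\le\left(\frac p{w|s|}\right)^p.\tag{5}$$
We use the window $W(u):=(\mathbf 1_{[-2w,2w]}*B_w)(u-a)$. It takes values in $[0,1]$, equals one for $|u-a|\le w$, and vanishes for $|u-a|\ge3w$.

**Lemma 2.** *Let $n\ge2$, and suppose that the rays with labels in a finite set $U$ carry an $(n,L)$-accurate measure. Let $0<\eta\le1/2$ and $6\ln n\le p\le\min\{L,w\eta n\}$. Let $a\in(0,1)$ have distance at least $4w$ from $\{0,1/2,1\}$, and put $\Omega:=2n(1-\eta)$. Then there is a nonnegative measure $\nu$ on $U\cap[a-3w,a+3w]$ such that:*

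*(i) $\left|\int F\,\mathrm d\nu-\int FW\,\mathrm du\right|\le Cn^3e^{-p}\|F\|_2$ for every $F\in PW_\Omega$;*

*(ii) $\nu(I)\le C/n$ for every interval $I$ of length $1/n$;*

*(iii) $\nu((a-\ell,a+\ell))\ge2\ell_0(1-\ell_0^2/\ell^2)-Cn^{-3}$ whenever $1/(2\Omega)\le\ell_0<\ell\le w$.*

*Proof.* By symmetry we may assume $a<1/2$. Let $\mu$ be the accurate measure. The function $h(r):=B_\eta(r-\pi+\eta)$ is supported in $[\pi-2\eta,\pi]$. Define $\nu$ as the image of $\pi^2r^{-1}h(r)W(u)\,\mathrm d\mu$ under $r\gamma(u)\mapsto u$.

Fix $|\lambda|\le\Omega$. Then $\int e^{2\pi\imath\lambda u}\mathrm d\nu=\int f\,\mathrm d\mu$, where
$$f(r\gamma(u)):=\pi^2r^{-1}h(r)W(u)e^{2\pi\imath\lambda u}.$$
This function is continuous and vanishes on the boundary of the square. By (4), its Fourier coefficients are
$$f_{j,k}=\iint h(r)W(u)e^{2\pi\imath\lambda u-\imath r(j(4u-1)+k)}\,\mathrm du\,\mathrm dr,$$
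and all have modulus at most one. Suppose that $m:=\max\{|j|,|k|\}\ge n$.

- If $m=|j|$, integrate first in $u$. On the support of $h$ we have $|4rj-2\pi\lambda|\ge4(\pi-2)\eta m\ge4\eta m$.
- If $m=|k|$, integrate first in $r$. On the support of $W$ we have $|4u-1|\le1-4w$, so $|j(4u-1)+k|\ge4wm$.

In both cases (5) gives $|f_{j,k}|\le(p/(4w\eta m))^p\le4^{-p}(n/m)^p$. As $p\ge4$, the moduli of these coefficients sum to at most $Cn^24^{-p}$. Now integrate the Fourier series of $f$ against $\mu$, whose mass is at most two. By (3),
$$\left|\int e^{2\pi\imath\lambda u}\,\mathrm d\nu-\int e^{2\pi\imath\lambda u}W\,\mathrm du\right|\le Cn^2e^{-p}.$$
Integration in $\lambda$ and the Cauchy–Schwarz inequality prove (i).

For (ii), apply (i) to $(\sin(\pi nt)/(\pi nt))^2$, where $t$ is the displacement from the midpoint of $I$.

For (iii), put $t:=u-a$ and
$$H(t):=\pi\ell_0\int_{|\lambda|\le1/(4\ell_0)}\cos(2\pi\ell_0\lambda)e^{2\pi\imath\lambda t}\,\mathrm d\lambda=\frac{\cos(\pi t/(2\ell_0))}{1-t^2/\ell_0^2}.$$
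Then $|H|\le1$, and Plancherel's identity gives $\int H^2=\pi^2\ell_0/4$ and $\int t^2H^2=\ell_0^2\int H^2$. The function $F:=(1-t^2/\ell^2)H^2$ belongs to $PW_\Omega$ and has $\|F\|_2\le C$. It is at most one, and it is nonpositive for $|t|\ge\ell$, hence wherever $W\ne1$. Therefore
$$\nu((a-\ell,a+\ell))\ge\int F\,\mathrm d\nu\ge\int F\,\mathrm du-Cn^{-3},$$
which proves (iii). ∎

Part (iii) bounds the gaps between rays. Let $n$ be large, $L\ge7\ln n$ and $\sqrt{7\ln n/n}\le\delta\le1/3$. Take $p=\lceil6\ln n\rceil$, $w=\eta=\delta$, $\ell_0=1/(2\Omega)$ and $\ell=(1+\delta)\ell_0$. We obtain:

**(G)** *Every open arc of length $(1+3\delta)/(2n)$, centered at distance at least $4\delta$ from $0$ and $1/2$, meets $U$.*

In particular, a single domain needs $(2-o(1))n$ rays at this accuracy. A chain that uses only complete LFDs, doubling the number of rays each time, therefore needs $(4-o(1))n$ rays for infinitely many $n$.

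The third tool is a version of the classical device of moving the zeros of a sine.

**Lemma 3.** *Let $B\ge1$ and $d,y>0$, with $1/B\le dy\le B$. Let $Y\subset\mathbb R$ have at most $m$ points, where $m\ge2$, and suppose that $\#(Y\cap I)\le d|I|+B$ for every interval $I$. Then some nonzero entire function $f$ of exponential type $\pi d$ vanishes on $Y$ and satisfies $\sup_{\mathbb R}|f|\le m^C|f(\zeta)|$ whenever $\operatorname{Im}\zeta=y$. Here $C$ depends only on $B$.*

*Proof.* List $Y$ as $z_1<z_2<\cdots$ and put $k_i:=\max_{j\le i}(\lceil dz_j\rceil+i-j)$. These integers increase strictly, and the hypothesis gives $0\le k_i-dz_i\le B$. Define
$$f(u):=\sin(\pi du)\prod_i\frac{du-dz_i}{du-k_i}.$$
On the line $\operatorname{Im}u=y$, the modulus of the sine lies between two positive constants. The numerator and denominator of the $i$th factor have modulus at least $1/B$ and differ by at most $B$. So the logarithm of the modulus of this factor is at most $C/|du-k_i|$ in absolute value. These bounds sum to at most $C\ln m$, because the $k_i$ are distinct integers.

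Hence $m^{-C}\le|f|\le m^C$ on that line. By the Phragmén–Lindelöf principle, $|f|\le e^{\pi dy}m^C$ on $\mathbb R$. ∎

## 3. The Logarithmic Linogram Fourier Domain

The points $\log_2k$ have density about $b2^v$ near $v$, and Lemma 1 applies once this density slightly exceeds $2n$. Over the next unit interval the density doubles. Modulo one, that interval covers every direction. It also contains all earlier points, since $\log_2(2k)\equiv\log_2k$. Our ordering consists of these points and a few extra rays near the diagonals.

**Theorem 1.** *Let $L(n)\ge1$ be nondecreasing, with $L(n)=o(n)$. There is an ordering $\boldsymbol u$ such that, for all large $n$,*
$$N_{\boldsymbol u}(n,L(n))\le\frac{2n}{\ln2}+C\sqrt{nL(n)}.$$
*The weights can be placed on the linogram samples (2), for any even $M\ge CnL(n)$.*

*Proof.* Round $n$ and $L(n)$ up to powers of two, $\tilde n$ and $\tilde L$. We call $(\tilde n,\tilde L)$ the *stage* of $n$. For a large absolute constant $A$, put
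$$\delta:=A\sqrt{\tilde L/\tilde n},\qquad v_*:=\log_2\frac{2n(1+\delta)}b.$$

*Angular weights.* For $u_0\in[\delta,1/2-\delta]$, let $v_0\in[v_*,v_*+1)$ be congruent to $u_0$ modulo one. Apply Lemma 1, multiply by $e^{-2\pi\imath\lambda(v_0-u_0)}$, and integrate over $u_0$. The result is a rule with nonnegative weights at points
$$\log_2k\bmod1\in[0,1/2],\qquad k\le2^{v_*+1+\delta}.$$
For all $|\lambda|\le2n$, it approximates $\int\chi(u)e^{2\pi\imath\lambda u}\mathrm du$ within $Ce^{-c\delta^2n}$, where $\chi:=\mathbf 1_{[\delta,1/2-\delta]}*g_\delta$.

The function $\chi$ is supported in $[0,1/2]$. On this interval $1-\chi$ is nonnegative, and it vanishes outside the two end intervals of length $2\delta$. On each end interval, use the Gaussian quadrature rule for the weight $1-\chi$ with $Q:=\lceil20\delta\tilde n\rceil$ nodes. It has positive weights and is exact to degree $2Q-1$. The Taylor polynomial of that degree approximates $e^{2\pi\imath\lambda u}$ on the end interval within
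$$\frac{(4\pi n\delta)^{2Q}}{(2Q)!}\le\left(\frac{4\pi e}{40}\right)^{2Q}\le e^{-c\delta n}.$$
The sum of the three rules thus integrates $e^{2\pi\imath\lambda u}$ over $[0,1/2]$ within $Ce^{-cA^2L(n)}$. We treat $[1/2,1]$ in the same way.

*Radial weights.* The appendix gives nonnegative weights on (2) that approximate $\int_{-\pi}^{\pi}|r|e^{\imath\kappa r}\mathrm dr$ within $Ce^{-AL(n)}$ for all $|\kappa|\le2n$. In (4), replace first the angular integral and then the radial integrals by these rules. If $A$ is large, the resulting measure satisfies (3).

*Ordering.* Go through the large integers $n$ in increasing order, each time appending the rays required for $n$ that are not yet listed. The logarithmic rays required for $n$ are among the first
$$\lceil2^{v_*+\delta}\rceil\le2n/b+C\sqrt{nL(n)}$$
terms of the sequence $\log_2(2k-1)\bmod1$. The right-hand side increases with $n$, so it also covers the logarithmic rays listed earlier.

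The Gaussian nodes depend only on the stage, and each stage has $4Q\le C\sqrt{\tilde n\tilde L}$ of them. The product $\tilde n\tilde L$ at least doubles from one stage to the next. All stages up to that of $n$ therefore contribute at most $C\sqrt{nL(n)}$ rays. ∎

For fixed $M$, these domains grow one linogram ray at a time. The evaluation algorithm of [1] accepts arbitrary angles, so it applies to them without change.

Allowing a small error is essential to the angular rule. Suppose that, for every large $N$, the first $N$ points of a sequence on the circle carried a rule exact for trigonometric degree $\lceil N/2\rceil$. The difference of two consecutive rules would have at most $N+1$ atoms and would annihilate $N+1$ consecutive exponentials, so it would vanish. One finite rule would then be exact for every degree, which is impossible. In contrast, integrating Lemma 1 over a whole period reaches degree $(1-O(\delta))N\ln2$ with error $Ce^{-c\delta^2N}$.

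## 4. Lower Bounds for the Ray Count

### 4.1. Arbitrary Orderings

We now make the preceding obstruction quantitative. If an ordering comes too close to $2n/\ln2$, then near a typical direction it never has enough surplus rays to let the weights change. The weights at a low resolution and at a much higher one would then be almost the same, which Lemma 2 excludes.

**Theorem 2.** *There are absolute constants $K,C_*,c_*>0$ with the following property. Let $\boldsymbol u$ be any ordering, let $n_0\ge2$ be an integer, and let $C_*\ln n_0\le L\le c_*n_0$. Then some integer $n\in[n_0,Kn_0]$ satisfies*
$$N_{\boldsymbol u}(n,L)\ge\frac{2n}{\ln2}+c_*\sqrt{nL}.$$

*Proof.* We fix first a large multiple $K$ of four, then a large constant $A$, and finally $C_*$ and $c_*$. In this proof, $C$ may depend on $K$ but not on $A$. Put
$$\theta:=\sqrt{L/n_0},\qquad w:=A\theta,\qquad\eta:=\theta/A,\qquad\delta:=\theta/A^2.$$
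Then
$$w\eta n_0=L,\qquad w\delta n_0=L/A,\qquad\eta^2n_0=L/A^2.\tag{6}$$
The choice of $C_*$ and $c_*$ makes $w$ as small as we wish, and makes $n_0$ and $\delta^2n_0/\ln n_0$ as large as we wish. Since $\delta n\ge\sqrt{nL}/A^2$ for $n\ge n_0$, it suffices to derive a contradiction from
$$N_{\boldsymbol u}(n,L)\le2n(1+\delta)/b\qquad\text{for all }n\in[n_0,Kn_0].$$

*Step 1: all gaps are short.* Place at the beginning of the ordering all multiples of $1/(4Kn_0)$ within distance $5\delta$ of $0$ or $1/2$. There are at most $C\delta n_0$ of them. We may assume that the resulting labels are distinct. Let $Z_t$ be the set of the first $t$ labels.

For a suitable $C_1$, the rays of $Z_{t(n)}$ carry an $(n,L)$-accurate measure, where
$$t(n):=\lceil2n(1+C_1\delta)/b\rceil,\qquad n_0\le n\le Kn_0.$$
By (G) and the added points, all gaps of $Z_{t(n)}$ have length at most $(1+3\delta)/(2n)$. Given $t$, apply this to the largest $n$ with $t(n)\le t$. For a suitable $\rho=(1+C_2\delta)/b$, we get
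$$\text{every gap of }Z_t\text{ has length at most }\rho/t\qquad(3n_0\le t\le2Kn_0).\tag{7}$$

*Step 2: near equality in the argument of de Bruijn and Erdős.* Fix an integer $m\in[3n_0,2Kn_0/3]$. Regard each gap $G$ of $Z_m$ as a half-open arc containing its left endpoint. Let $\tau(G)$ be the last time $t\le3m$ at which $G$ is still a gap of $Z_t$. By (7),
$$\Delta_G:=\rho/\tau(G)-|G|\ge0.$$
Each new point splits only one gap, so the values of $\tau$ below $3m$ are distinct. In increasing order, the values therefore satisfy $\tau_i\ge m+i$ for $0\le i<m$. The lengths of the gaps sum to one, and so
$$\sum_{i=0}^{m-1}\left(\frac\rho{m+i}-\frac\rho{\tau_i}\right)+\sum_G\Delta_G=\sum_{i=0}^{m-1}\frac\rho{m+i}-1\le C\delta.\tag{8}$$
All terms on the left are nonnegative.

Call $G$ *late* if $\tau(G)>2.2m$. Each late gap contributes at least $c/m$ to the first sum, so there are at most $C\delta m$ late gaps.

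Put $m':=\lfloor1.5m\rfloor$. Let $r_G$ count the points of $Z_{m'}\setminus Z_m$ in $G$ other than the first to arrive, and put $r:=\sum_Gr_G$. Exactly $m'-m-r$ gaps have $\tau<m'$. Hence $\tau_i\ge m+i+r$ for all $i\ge m'-m-r$. There are at least $m/2$ such indices, and each contributes at least $r/(5m^2)$ to (8). Thus $r\le C\delta m$.

Together, these estimates show that the numbers
$$\beta_G:=r_G+\mathbf 1_{\{G\text{ late}\}}+3m\Delta_G\qquad\text{satisfy}\qquad\sum_G\beta_G\le C\delta n_0.\tag{9}$$

Now let $1.2m\le t\le1.5m$ and put $d:=2(1-3\eta)t/\rho$, so that $d\le3m$. Define the *surplus* of $G$ at time $t$ by
$$e_G:=\max\{0,\ \#(Z_t\cap G)-d|G|\}.$$
Call $G$ *fresh* if $(1-3\eta)t<\tau(G)<t$. At most $3\eta t$ gaps are fresh. We claim that
$$e_G\le\beta_G+6\eta\,\mathbf 1_{\{G\text{ fresh}\}}.\tag{10}$$
To check this, write $d|G|=2(1-3\eta)t/\tau(G)-d\Delta_G$.

- If $\tau(G)\ge t$, then $G$ contains one point of $Z_t$. Unless $G$ is late, $2(1-3\eta)t/\tau(G)\ge1$.
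- If $\tau(G)<t$, then $G$ contains at most $2+r_G$ points of $Z_t$. Here $2(1-3\eta)t/\tau(G)\ge2-6\eta$, and this quantity is at least two unless $G$ is fresh.

This proves (10). Note that $\beta_G$ does not depend on $t$.

*Step 3: a direction that is typical at all times.* Put $n_1:=2n_0$ and $n_2:=Kn_0/4$. Choose at most $C$ values of $m$ in the range of Step 2 so that the intervals $[1.2m,1.5m]$ cover $[t(n_1),t(n_2)]$. For each chosen $m$ and each gap $G$ of $Z_m$, place mass $\beta_G$ at the left endpoint of $G$. By (9), the resulting measure $\beta$ has mass at most $C\delta n_0$.

By the Hardy–Littlewood maximal inequality,
$$\beta([a-s,a+s])\le C\delta n_0s\qquad\text{for all }s>0,\tag{11}$$
except for a set of points $a$ of measure at most $1/20$. Since $t(n_1)\le6n_0$, we also have
$$\operatorname{dist}(a,Z_{t(n_1)})\ge\frac1{240n_0}\tag{12}$$
outside a set of measure at most $1/20$. Fix $a\in[1/8,3/8]$ satisfying both.

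For $n_1\le n\le n_2$, apply Lemma 2 to $Z_{t(n)}$ with these $a,w,\eta$ and with $p=\lfloor L\rfloor$. This gives measures $\nu_n$, all associated with the same window $W$. Put
$$y:=1/n_2,\qquad\zeta:=a+\imath y,\qquad\Psi_n:=\int\frac{\mathrm d\nu_n(u)}{u-\zeta}.$$

*Step 4: $\Psi_n$ is almost constant.* Fix $n_1\le n<n_2$. Put $t:=t(n+1)$ and take a chosen $m$ with $1.2m\le t\le1.5m$. List from left to right the gaps $G_1,G_2,\dots$ of $Z_m$ that meet $[a-3w,a+3w]$. Each has length at most $1/n_0$, so they lie in $[a-4w,a+4w]$. Let $Y$ be the set of points of $Z_t$ in these gaps. It supports both $\nu_n$ and $\nu_{n+1}$.

Put $E_0:=0$ and $E_i:=e_{G_1}+\dots+e_{G_i}$. Remove $\lfloor E_i\rfloor-\lfloor E_{i-1}\rfloor$ points of $Y$ from $G_i$. This is possible because that number is at most $\lceil e_{G_i}\rceil$. Call the remaining set $Y'$ and the removed set $Y''$.

In any run of consecutive gaps, the number of removed points differs from the total surplus by at most one. Hence $\#(Y'\cap I)\le d|I|+C$ for every interval $I$. Lemma 3 gives a function $f_1$ of type $\pi d$ that vanishes on $Y'$, with
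$$\sup_{\mathbb R}|f_1|\le n_0^C|f_1(\zeta)|.\tag{13}$$

Next we count the removed points. Every gap satisfies $3m|G|+\beta_G\ge3m\rho/\tau(G)\ge1$. By (11), at most $C(1+n_0s)$ gaps meet $[a-s,a+s]$. Combining this with (10), (11) and the bound on the number of fresh gaps gives
$$J(s):=\#(Y''\cap[a-s,a+s])\le C\bigl(1+\delta n_0s+\eta n_0\min\{s,\eta\}\bigr).$$
In particular, $\#Y''\le CL/A$ by (6). Define
$$f_2(u):=\prod_{z\in Y''}\sin\frac{u-z}{4w}.$$
This function is bounded by one on $\mathbb R$, and its type is at most $CL/(Aw)=C\delta n_0$. Since $|\sin v|\ge|v|/2$ when $|\operatorname{Re}v|\le1$,
$$-\ln|f_2(\zeta)|\le\sum_{z\in Y''}\ln\frac{8w}{\max\{y,|z-a|\}}=\int_y^{8w}\frac{J(s)}s\,\mathrm ds.$$
The bound on $J$ and (6) now yield
$$-\ln|f_2(\zeta)|\le C\left(\ln n_0+\frac LA+\frac{L\,(1+\ln(8A^2))}{A^2}\right)\le C\left(\ln n_0+\frac LA\right).\tag{14}$$

The product $f:=f_1f_2$ vanishes on $Y$. As $\delta=\eta/A$ and $A$ is large, its type is at most
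$$4\pi n(1+C\delta)(1-3\eta)+C\delta n_0\le4\pi n(1-\eta).$$
Consequently,
$$F(u):=\frac{1-f(u)/f(\zeta)}{u-\zeta}$$
belongs to $PW_{2n(1-\eta)}$ and equals $1/(u-\zeta)$ on $Y$. By (13) and (14), $\|F\|_2\le n_0^Ce^{CL/A}$. Apply Lemma 2(i) to $\nu_n$ and $\nu_{n+1}$ and subtract:
$$|\Psi_{n+1}-\Psi_n|\le n_0^Ce^{CL/A-L}.$$
Take $A$ so large that $CL/A\le L/2$, and then take $C_*$ large. Summing over $n$ gives
$$|\Psi_{n_2}-\Psi_{n_1}|<1/8.\tag{15}$$

*Step 5: $\Psi_n$ must change.* We have
$$\operatorname{Im}\Psi_n=\int\frac y{(u-a)^2+y^2}\,\mathrm d\nu_n(u).$$
Lemma 2(iii), with $\ell=y$ and $\ell_0=y/2$, gives $\nu_{n_2}((a-y,a+y))\ge y/2$. Hence $\operatorname{Im}\Psi_{n_2}\ge1/4$.

On the other hand, (12) and Lemma 2(ii) give $\operatorname{Im}\Psi_{n_1}\le C_0yn_0=4C_0/K$, where $C_0$ is absolute and in particular independent of $K$. For $K\ge32C_0$, these two estimates contradict (15). ∎

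**Corollary 1.** *Let $L(n)\ge1$ be nondecreasing, with $L(n)/\ln n\to\infty$ and $L(n)/n\to0$. Then*
$$c\le\inf_{\boldsymbol u}\ \limsup_{n\to\infty}\ \frac{N_{\boldsymbol u}(n,L(n))-2n/\ln2}{\sqrt{nL(n)}}\le C.$$

*Proof.* The upper bound is Theorem 1. Since $L(n)=o(n)$, infinitely many $n_0$ satisfy $L(Kn_0)\le KL(n_0)$. Apply Theorem 2 at these $n_0$ with $L=L(n_0)$, and use the monotonicity of the ray count in $L$. ∎

### 4.2. The Golden Angle Linogram Fourier Domain

The rays of a GALFD have angles $\Theta_0+J\Theta$ for $J=0,1,\dots$, where $\Theta=\pi/\phi$ and $\phi$ is the golden ratio. Certain small rotations map most of these rays onto one another. If the rays are too few, this forces the weights to be locally periodic, which the golden angle does not allow.

We use two standard facts. A set $X\subset\mathbb R$ has *uniform density* $D$ if $\#(X\cap I)/|I|\to D$ as $|I|\to\infty$, uniformly over intervals $I$.

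**(F1)** Let $\Gamma\subset\mathbb R^2$ be a lattice of covolume $V$ on which both coordinate projections are injective, and let $\Gamma'$ be a translate of it. For a bounded interval $I$, the set $X_I:=\{v:(v,s)\in\Gamma',\ s\in I\}$ has uniform density $|I|/V$ (see [12]).

**(F2)** If $X$ is uniformly separated and has uniform density less than $2\Omega$, then every sequence in $\ell^2(X)$ is the restriction of a function in $PW_\Omega$. This is the theorem of Beurling and Kahane (see [13]).

**Theorem 3.** *For the golden angle ordering $\boldsymbol g$, with any $\Theta_0$,*
$$\liminf_{n\to\infty}\frac{N_{\boldsymbol g}(n,7\ln n)}n\ge2\pi.$$

*Proof.* Suppose that $N_{\boldsymbol g}(n,7\ln n)\le\rho n$ for infinitely many $n$, where $0<\rho<2\pi$. A ray of angle $\theta\in(\pi/4,3\pi/4)$ has label $u=(1+\cot\theta)/4$, and $|\mathrm du/\mathrm d\theta|$ tends to $1/2$ at the diagonals. We can therefore fix $a\in(0,1/2)$ and a small $\eta>0$ such that
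$$D:=\frac\rho{\pi s_0}<4(1-\eta),\qquad\text{where }s_0:=\left|\frac{\mathrm du}{\mathrm d\theta}\right|_{u=a}.$$

Apply Lemma 2 with a small fixed $w$ and $p=\lceil6\ln n\rceil$. Multiply the resulting measures by $n$ and use the coordinate $v=n(u-a)$. By part (ii), their masses on unit intervals are uniformly bounded, so a subsequence converges vaguely to a measure $\nu_\infty$. By part (i),
$$\int F\,\mathrm d\nu_\infty=\int F\,\mathrm dv\qquad\text{for all Schwartz functions }F\in PW_{2(1-\eta)}.\tag{16}$$

To locate the support of $\nu_\infty$, consider the lattices
$$\Gamma_n:=\left\{\left(-ns_0(J\Theta-k\pi),\ \frac J{\rho n}\right):J,k\in\mathbb Z\right\},$$
which have covolume $1/D$. Their points $(v,s)$ with $J\ne0$ satisfy $|vs|\ge1/(3D)$, because $|J|\,|J/\phi-k|\ge1/3$. Their nonzero points with $J=0$ tend to infinity with $n$. By Mahler's compactness theorem, a subsequence converges to a lattice $\Gamma$ of covolume $1/D$. All nonzero points of $\Gamma$ satisfy $|vs|\ge1/(3D)$.

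On bounded sets of $v$, linearizing $u$ as a function of $\theta$ causes an error $O(1/n)$. Up to this error, the rescaled labels are first coordinates of points of a translate of $\Gamma_n$ whose second coordinates lie in $[0,1]$. Along a further subsequence, these translates converge to a translate $\Gamma'$ of $\Gamma$. Thus $\nu_\infty$ is supported on $X_{[0,1]}$, in the notation of (F1).

The second projection of $\Gamma$ is injective, so its image is dense. Choose $(v_1,s_1)\in\Gamma$ with $s_1>0$ and $(1+s_1)D<4(1-\eta)$. The set $X:=X_{[0,1+s_1]}$ is uniformly separated, by the bound on $|vs|$, and has uniform density $(1+s_1)D$. It supports both $\nu_\infty$ and the translate of $\nu_\infty$ by $v_1$. Both measures satisfy (16).

By (F2), for each point of $X$ there is a function in $PW_{\Omega'}$, with $\Omega'<2(1-\eta)$, that equals one at that point and zero on the rest of $X$. Multiplying it by a Schwartz function that has sufficiently narrow spectrum and equals one at that point makes it admissible in (16). The two measures therefore coincide.

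Suppose that $\nu_\infty$ has an atom at $v$, with $(v,s)\in\Gamma'$. Then $v+iv_1\in X_{[0,1]}$ for all integers $i$. Since the first projection is injective, $s+is_1\in[0,1]$ for all $i$, which is impossible. Hence $\nu_\infty=0$, contradicting (16). ∎

## 5. Conclusions

For adjoint reconstruction with a nonnegative DCF, and for the accuracies of Corollary 1, the optimal ray count of an inclusion chain is $2n/\ln2$ plus a term of order $\sqrt{nL}$. A logarithmic ordering with additional rays near the diagonals attains it. Doubling complete LFDs requires a leading constant of at least $4$, and the golden angle requires at least $2\pi$.

These results are asymptotic, and we have not tested them numerically. They count rays rather than samples, and they concern initial segments of an ordering. The golden angle also distributes every later block of consecutive rays evenly, which the logarithmic ordering does not. The lower bounds do not apply to iterative reconstruction.

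We leave open the best constant in the second term, the case of bounded weights of either sign, and whether $O(n)$ equally spaced samples per ray suffice in Theorem 1.

## Appendix A. The Radial Weights

Let $1\le L\le n$, and let $A\ge\pi e^2$ be the constant of Theorem 1. We use the positivity argument for equally spaced nodes that goes back to Wilson [14].

Divide $[0,\pi]$ into $\lceil n/L\rceil$ equal panels. Their length $\ell$ lies between $\pi L/(2n)$ and $\pi L/n$. Put $d:=\lceil AL\rceil$. On each panel, polynomials $P$ of degree at most $d$ satisfy $\int|P'|\le Cd^2\ell^{-1}\int|P|$ [15].

Suppose that $P$ is real and is nonnegative at the points (2) in the panel. If $M\ge CA^2nL$, the negative part $P_-$ satisfies
$$\int P_-\le\frac{2\pi}M\int|P'|\le\frac12\int|P|,$$
and so $\int P\ge0$. By Farkas' lemma, there are nonnegative weights at these points that integrate every polynomial of degree at most $d$ exactly over the panel.

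For $|\kappa|\le2n$, the Taylor polynomial of degree $d-1$ at the midpoint approximates $e^{\imath\kappa r}$ on the panel within
$$(\pi L)^d/d!\le(\pi e/A)^d\le e^{-AL}.$$
Multiply each weight by the position $r$ of its node, add the panels, and reflect about zero. The resulting nonnegative rule approximates $\int_{-\pi}^{\pi}|r|e^{\imath\kappa r}\mathrm dr$ within $Ce^{-AL}$.
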